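# Extra Variables in Reductions between $l^1$ and $l^\infty$ Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many extra variables it takes to rewrite an $l^1$ approximation problem, with $m$ affine functions of $n=o(m)$ variables, as a Chebyshev problem. The new coefficients may be arbitrary rational functions of the old ones. With $k=o(m)$ extra variables, the least possible number of affine functions is
$$(k+1)\,2^{(1+o(1))m/(k+1)}.$$
So the obvious reduction with $2^{m-1}$ functions has the best exponent, and polynomial size requires $\Omega(m/\log m)$ extra variables even when $n=1$. A similar formula holds for reductions to matrix games. In the opposite direction, one extra variable and $2m+1$ functions suffice. This variable can be avoided for almost all data, but not for all.

**Key words.** Least absolute deviations, Chebyshev approximation, matrix games, extra variables, lower bounds.

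## Definitions

Let $f_1,\dots,f_m$ be affine functions of $x\in\mathbb R^n$. Their $m(n+1)$ coefficients are the *data*. The *$l^1$ problem* and the *Chebyshev problem* ask for a point $x$ minimizing, respectively,
$$F(x)=|f_1(x)|+\dots+|f_m(x)| \tag{1}$$
and
$$\max(|f_1(x)|,\dots,|f_m(x)|). \tag{2}$$
A *solution* always means an optimal solution.

A reduction that is free to solve the given problem can return an instance of trivial size, so reductions have to be restricted somehow (compare Adler and von Stengel, 2026, Section 7.1). We require them to be given by formulas.

Fix $m$ and $n$. A *reduction with $k$ extra variables* is a new problem in variables $(x,y)\in\mathbb R^n\times\mathbb R^k$ whose coefficients are real rational functions of the data. Neither the degrees of these functions nor the cost of evaluating them is bounded.

The reduction is *exact* if the coefficients are polynomials and, for all data, $(x,y)\mapsto x$ is a bijection between the solutions of the new and the old problem.

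The reduction is *generic* if there is a nonzero polynomial $\delta$ in the data with the following property. Whenever $\delta\ne0$, no denominator vanishes, the new problem has a solution, and $x$ solves the old problem for every solution $(x,y)$ of the new one. Exact reductions are generic.

A *generic reduction to an $N\times d$ matrix game* is defined in the same way, with more freedom in reading off the answer. The payoffs are rational functions of the data. The answer $x$ is given by quotients of polynomials in the data, the optimal strategies $p,q$, and the value $v$. When $\delta\neq0$, these quotients must be defined and give a solution at every equilibrium.

Logarithms are to base 2. A *coset* is a coset of a subgroup of the multiplicative group $\{\pm1\}^r$.

## Statement of results

Vaserstein (2006b) showed that matrix games, linear programs, and the problems (1) and (2) all reduce to one another. He compared two ways of passing from (1) to (2). Minimizing $\max|f_1\pm f_2\pm\dots\pm f_m|$ needs no extra variables, but has $2^{m-1}$ functions. Going through a symmetric game gives only $6m+4n+4$ functions, but $3m+2n+1$ variables (Vaserstein, 2006a). In approximation problems $n$ is usually much smaller than $m$, so one would like to have few functions and few variables at once. Our main result says how far this is possible.

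In Theorems 1 and 2 we assume $m\ge n+2$ and put
$$r=m-n-1,\qquad R=r-2\sqrt{r\log(2r)}.$$

**Theorem 1.** *Consider reductions of the $l^1$ problem to a Chebyshev problem with $N$ affine functions and $k$ extra variables. Put $K=k+1$.*

(a) *If $K\le m$, there is an exact reduction with $N\le K\,2^{\lceil m/K\rceil}$.*

(b) *If $K\le R/2$, every generic reduction has $N\ge \frac1{22}K\,2^{R/K}$.*

*Hence, when $m\to\infty$, $n=o(m)$ and $k=o(m)$, the least $N$ for either kind of reduction satisfies $\log(N/K)=(1+o(1))\,m/K$.*

For example, let $n=o(m)$ and fix $c>1$. The least number of extra variables that allows $N\le m^c$ is
$$(1+o(1))\frac{m}{(c-1)\log m},$$
and $N=O(m)$ forces $k=\Omega(m)$.

The closest earlier lower bound that we know is due to Conforti, Di Summa and Faenza (2020, Lemma 5 and Section 5). They count faces to show that a polytope with $L$ facets and $k$ extra variables can project onto the unit ball of the $l^1$ norm on $\mathbb R^m$ only if $(L+1)^{k+1}\ge2^m$. This handles reductions that substitute $f_1,\dots,f_m$ into a fixed description of the norm. Our reductions need not describe the norm or preserve the optimal value, and the problem itself may have few faces to count. For $n=1$, the graph of (1) has at most $m+1$ linear pieces, and the solution is generically one of just $m$ rational functions of the data.

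For games, the pure strategies of one player take the place of the variables. Adler and von Stengel (2026) discuss the known general reductions of linear programs to games. Applied to the usual linear program for (1), these give each player at least $m$ strategies.

**Theorem 2.** *Every generic reduction of the $l^1$ problem to an $N\times d$ matrix game satisfies*
$$\binom{N+d}{d}\ge2^R.$$
*For $1\le K\le m$ there is one with $d=n+K$ and $N\le K\,2^{\lceil m/K\rceil}$. Hence, when $n=o(d)$ and $d=o(m)$, the least $N$ satisfies $\log(N/d)=(1+o(1))\,m/d$.*

The passage from (2) to (1) behaves quite differently. Part (a) of the next theorem is an instance of the familiar exact penalty method. Parts (b) and (c) say whether its extra variable is needed.

**Theorem 3.** *Consider reductions of the Chebyshev problem to an $l^1$ problem.*

(a) *There is an exact reduction with one extra variable and $2m+1$ functions.*

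(b) *If $m\ge5$, there is no exact reduction without extra variables, whatever the number of functions.*

(c) *If $m>n$, there is a generic reduction without extra variables that has $m^{O(n)}$ functions.*

Thus, for fixed $n$ and no extra variables, generic reductions have polynomial size in one direction and need size $2^{m-o(m)}$ in the other.

The proofs borrow three ideas. Lemma 1 is the leading-term device of Grigoriev, Karpinski and Smolensky (1997). In real algebraic geometry it is the standard example of a fan (Andradas, Bröcker and Ruiz, 1996). Covering a subset of the cube by cosets was studied by Cohen and Shinkar (2016), who found the exponent $1/2$ for the majority function; Lemma 2 uses unequal weights to reach the exponent 1. The sampling step in Theorem 3(c) follows Bruck and Smolensky (1992). The standard facts about linear programs that we use are in Schrijver (1986).

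## Proof of Theorem 1

We begin with (a). Split $\{1,\dots,m\}$ into blocks $I_0,\dots,I_k$ of size at most $\lceil m/K\rceil$. Put
$$F_i=\sum_{j\in I_i}|f_j|,\qquad y_0=-(y_1+\dots+y_k),\qquad T=\sum_{j=1}^m\bigl(1+f_j(0)^2\bigr).$$
Take the affine functions
$$T+y_i+\sum_{j\in I_i}\pm f_j(x),\qquad 0\le i\le k, \tag{3}$$
with all choices of signs. The largest of their absolute values is $\max_i(|T+y_i|+F_i(x))$. By averaging over $i$, this is at least $T+F(x)/K$. Equality holds exactly when, for all $i$,
$$y_i=F(x)/K-F_i(x) \tag{4}$$
and $T+y_i\ge0$. If $x$ minimizes $F$, then $F_i(x)\le F(0)<T$, so (4) implies $T+y_i\ge0$. The solutions of the new problem are therefore the pairs $(x,y)$ with $x$ minimizing $F$ and $y$ given by (4). This proves (a).

For (b) we test a reduction on $2^r$ problems indexed by sign vectors. A certain point will be optimal for many sign vectors, but for no large coset of them. On the other hand, a small linear program will cover these sign vectors by a few cosets.

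Write $t=(t_1,\dots,t_r)$, and let $\mathbb R(t)$ be the field of rational functions of $t$.

**Lemma 1.** *For every finite set $\Phi\subset\mathbb R(t)$ there are $\varepsilon_1,\dots,\varepsilon_r>0$ such that each nonzero $\varphi\in\Phi$ is defined at all the points*
$$t^s=(s_1\varepsilon_1,\dots,s_r\varepsilon_r),\qquad s\in\{\pm1\}^r,$$
*and $\operatorname{sign}\varphi(t^s)=\pm\prod_{j\in I}s_j$, where the sign and the set $I$ depend only on $\varphi$.*

*Proof.* Passing to numerators and denominators, we may assume that $\Phi$ consists of nonzero polynomials. We use induction on $r$, the case $r=0$ being trivial. Write each $\varphi$ as $t_r^e\psi$ with $\psi(t_1,\dots,t_{r-1},0)\not\equiv0$. Choose $\varepsilon_1,\dots,\varepsilon_{r-1}$ for these polynomials in $r-1$ variables. Then every sufficiently small $\varepsilon_r>0$ works. ∎

The lemma has two consequences.

(i) A member of $\Phi$ that vanishes at one point $t^s$ is identically zero.

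(ii) Given $j$ members of $\Phi$, the set of $s$ for which they are all nonnegative at $t^s$ is either empty or a coset of a subgroup of index at most $2^j$.

**Lemma 2.** *There are integers $w_1,\dots,w_r,w$ such that the set*
$$S=\{s\in\{\pm1\}^r:\ s_1w_1+\dots+s_rw_r=w\}$$
*is nonempty and $|S|\ge2^R\gamma$, where $\gamma$ is the largest size of a coset contained in $S$.*

*Proof.* Put $h=\lfloor\sqrt{r/\log(2r)}\rfloor\ge1$ and $M=(2r)^{h-1}$. Choose $w_1,\dots,w_r\in\{1,\dots,M\}$ one at a time, so that no signed sum of the $w_j$ over a nonempty set of at most $h$ indices vanishes. At each step we must avoid the signed sums of at most $h-1$ earlier weights. There are at most $(2r-1)^{h-1}\le M$ such sums and one of them is 0, so a choice is available.

The sum $\sum s_jw_j$ has fixed parity and lies in $[-rM,rM]$. So it takes at most $rM+1\le(2r)^h$ values. Let $w$ be the most frequent one. Then $|S|\ge2^r(2r)^{-h}$.

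Suppose that $sG\subset S$ for a subgroup $G$. The coordinate functions $\chi_1,\dots,\chi_r$ are characters of $G$, and $\sum s_jw_j\chi_j$ is constant on $G$. Distinct characters are linearly independent, so
$$\sum_{j:\ \chi_j=\chi}s_jw_j=0$$
for every nontrivial character $\chi$. Hence each nontrivial character that occurs among the $\chi_j$ occurs at least $h+1$ times. These characters separate the points of $G$, so $|G|\le2^{r/(h+1)}$. Therefore
$$\log(|S|/\gamma)\ge r-h\log(2r)-r/(h+1)\ge R.\qquad∎$$

We keep this $S$ and $\gamma$ from now on.

**Lemma 3.** *Let $\delta$ be a nonzero polynomial in the data. There are affine coordinates $u_1,\dots,u_n$ on $\mathbb R^n$ and a family of $l^1$ problems, with data affine in $t$, on which $\delta$ is not identically zero. Whenever $t$ has sign vector $s\in\{\pm1\}^r$, every solution satisfies $u_2=\dots=u_n=0$, and it satisfies $u_1=0$ if and only if $s\in S$.*

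*Proof.* When the linear parts of $f_1,\dots,f_n$ are independent, we can take $u_i=f_i$ as coordinates and write (1) as
$$\sum_{i=1}^n|u_i|+\sum_{j=0}^r\Bigl|\,t_j+\sum_{i=1}^nc_{ji}u_i\Bigr|. \tag{5}$$
Put $w_0=-w$. The conditions
$$t_0>0,\qquad\sum_{j=0}^r|c_{j1}-w_j|<1,\qquad\sum_{j=0}^r|c_{ji}|<1\quad(i\ge2)$$
define a nonempty open set of data. Choose a point of it with $\delta\ne0$. Keep its functions $u_i$ and its numbers $c_{ji},t_0$, and let $t_1,\dots,t_r$ vary.

If $u_i\ne0$ for some $i\ge2$, then replacing $u_i$ by 0 strictly decreases (5). So all solutions lie on the $u_1$-axis. On this axis, near the origin, (5) equals $|u_1|+\sigma u_1$ plus a constant, where
$$\sigma=c_{01}+\sum_{j=1}^rs_jc_{j1}.$$
This number differs by less than 1 from the even integer $\sum_{j=1}^r s_jw_j-w$. If $s\in S$, then $|\sigma|<1$, and by convexity the origin is the only solution. If $s\notin S$, then $|\sigma|>1$, and the origin is not a solution. ∎

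**Lemma 4.** *Suppose that the $l^1$ problem has a generic reduction to a linear program with $L$ inequality constraints and $K$ extra variables. Then*
$$2^{\rho+1}\binom L\rho\ge2^R, \tag{6}$$
*where $\rho\le K$ is the rank over $\mathbb R(t)$, on the family of Lemma 3, of the matrix of coefficients of the extra variables in the constraints.*

*Proof.* Apply the reduction to the family of Lemma 3, and substitute $u_2=\dots=u_n=0$. When $\delta\,t_1\cdots t_r\ne0$, this substitution does not change the set of solutions. We obtain a program over $\mathbb R(t)$ of the form
$$g_0(u_1,y)\to\min,\qquad g_l(u_1,y)=\alpha_lu_1+A_ly+\beta_l\ge0\quad(1\le l\le L). \tag{7}$$
The matrix $A$ with rows $A_l$ has rank $\rho$.

For each set $J$ of $\rho$ independent rows of $A$, fix $y^J\in\mathbb R(t)^K$ with $g_l(0,y^J)=0$ for $l\in J$. For each set $B$ of constraints whose gradients are independent and span a space containing $\nabla g_0$, write
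$$\nabla g_0=\sum_{l\in B}\lambda^B_l\,\nabla g_l,\qquad\lambda_l^B\in\mathbb R(t).$$
Gradients are taken in $(u_1,y)$, so $|B|\le\rho+1$.

Let $\Phi$ consist of $\delta$, all minors of the matrix of coefficients of $g_0,\dots,g_L$, the coordinates of all $y^J$, all $g_l(0,y^J)$, and all $\lambda_l^B$. Take the points $t^s$ of Lemma 1. The reduction is valid at each of them. By (i), every submatrix of the matrix of coefficients has the same rank at $t^s$ as over $\mathbb R(t)$.

Let $H_J$ be the set of $s$ for which $(0,y^J)$ is feasible at $t^s$. By (ii), it is empty or a coset. Call $J$ *useful* if $(0,y^J)$ is optimal at some $t^s$.

First, the sets $H_J$ with $J$ useful cover $S$. Indeed, let $s\in S$. At $t^s$, all solutions of (7) have $u_1=0$, so their $y$-parts form a nonempty face of the polyhedron $Ay+\beta\ge0$. This face contains a minimal face. A minimal face is the full solution set of $\rho$ independent equations $A_ly+\beta_l=0$, so it contains some $y^J(t^s)$. This $J$ is useful, and $s\in H_J$.

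Second, $|H_J|\le2^{\rho+1}\gamma$ for every useful $J$. Indeed, let $(0,y^J)$ be optimal at $t^s$. By duality and Carathéodory's theorem, $\nabla g_0$ is there a nonnegative combination of independent gradients of active constraints. Let $B$ be the set of these constraints. Since ranks are preserved, $B$ is one of the sets considered above, and the coefficients of the combination are $\lambda^B_l(t^s)$. By (i), $g_l(0,y^J)$ is identically zero for $l\in B$. Put
$$H'=\{s'\in H_J:\ \lambda_l^B(t^{s'})\ge0\text{ for all }l\in B\}.$$
This set contains $s$. By (ii), it is a coset with $|H'|\ge2^{-\rho-1}|H_J|$. For $s'\in H'$, the point $(0,y^J)$ is feasible at $t^{s'}$, the constraints in $B$ are active, and their multipliers are nonnegative. So this point is optimal, and Lemma 3 gives $s'\in S$. Thus $|H'|\le\gamma$.

There are at most $\binom L\rho$ sets $J$, so $|S|\le2^{\rho+1}\binom L\rho\gamma$. Now (6) follows from Lemma 2. ∎

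To finish (b), write the Chebyshev problem with functions $g_1,\dots,g_N$ as
$$v\to\min,\qquad v\pm g_l\ge0\quad(1\le l\le N).$$
This program has $2N$ constraints and $K=k+1$ extra variables. The column of $v$ is nonzero, so $1\le\rho\le K$. By (6),
$$2^R\le4^\rho\binom{2N}\rho\le\Bigl(\frac{8eN}\rho\Bigr)^\rho.$$
Hence $N\ge\rho\,2^{R/\rho}/22$. The function $\rho\,2^{R/\rho}$ decreases for $0<\rho\le R\ln2$, and $\rho\le K\le R/2$. This proves (b). ∎

## Proof of Theorem 2

Apply the reduction to the family of Lemma 3, and let $A$ be the payoff matrix. The column player's problem is
$$v\to\min,\qquad Aq\le v,\qquad q\ge0,\qquad\sum q_j=1.$$
After we eliminate $q_d$, it has $d$ variables and $N+d$ inequalities, whose gradients have rank $d$.

Call a set $B$ of $d$ inequalities a *basis* if their gradients are independent over $\mathbb R(t)$. A basis determines a point $(q^B,v^B)$ and a vector of multipliers supported on $B$, all with entries in $\mathbb R(t)$. Let $p^B$ be the vector of multipliers of the first $N$ inequalities. Wherever the point is feasible and all multipliers are nonnegative, $(p^B,q^B)$ is an equilibrium with value $v^B$.

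The coordinate $u_1$ of the recovered answer is a quotient $P/Q$ of polynomials in $t,p,q,v$, and $Q\ne0$ at every equilibrium when $\delta\ne0$. Put
$$P^B=P(t,p^B,q^B,v^B)\in\mathbb R(t).$$
Apply Lemma 1 to $\delta$, the minors of the matrix of coefficients, and the coordinates, slacks, multipliers and functions $P^B$ of all bases.

Let $H_B$ be the set of $s$ for which all slacks and multipliers of $B$ are nonnegative at $t^s$. It is empty or a coset. Every game has an optimal basis, so the sets $H_B$ cover $\{\pm1\}^r$. For $s\in H_B$, Lemma 3 says that $P^B(t^s)=0$ if and only if $s\in S$. By (i), a set $H_B$ that meets $S$ lies in $S$. Hence $|S|\le\binom{N+d}d\gamma$, and Lemma 2 gives the lower bound.

For the construction, use the notation of the proof of Theorem 1(a), with $k=K-1$. For generic data, any $n$ of the functions $f_j$ have a unique common zero, and one of these zeros minimizes $F$. Let $U$ be $T$ plus the sum of the squared Euclidean norms of all these zeros. It is a rational function of the data. The simplex
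$$z_i\ge-U,\qquad\sum z_i\le(d-1)U$$
in the space $\mathbb R^{d-1}$ of points $z=(x,y)$ contains the cube $[-U,U]^{d-1}$. So it contains a point with $x$ minimizing $F$ and $y$ given by (4).

Let the rows of the game be the functions (3), let the columns be the $d$ vertices of the simplex, and let the payoff be the value of the function at the vertex. A mixed strategy $q$ gives the barycentric coordinates of a point $(x,y)$. The largest payoff against it is
$$T+\max_i\,(y_i+F_i(x))\ge T+F(x)/K.$$
The point found above attains $T+(\min F)/K$. So every optimal $q$ gives a minimizer $x$ of $F$. ∎

## Proof of Theorem 3

**(a)** Let $E(x)$ be the function (2), and let $T=\sum(1+f_j(0)^2)$, so that $T>\min E$. Consider the $l^1$ objective
$$\sum_{j=1}^m\bigl(|y-f_j|+|y+f_j|\bigr)+(2m-1)|T-y|. \tag{8}$$
The $j$th summand equals $2\max(|y|,|f_j|)$. It is at least $2y$ for every $j$, and at least $2\max(y,E)$ for some $j$. Also $|T-y|\ge T-y$. So (8) is at least
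$$(2m-1)T-y+2\max(y,E)=(2m-1)T+E(x)+|y-E(x)|.$$
Equality holds when $y=E(x)\le T$. Hence the solutions are exactly the pairs $(x,E(x))$ with $x$ minimizing $E$.

**(b)** Suppose that such a reduction exists. Take $f_j=x_1-a_j$ for $j\le5$, and $f_j=f_5$ for $j>5$. In the new problem put $x_1=z$ and $x_2=\dots=x_n=0$. We get a function
$$H_a(z)=\sum_l|\alpha_l(a)z-\beta_l(a)|,$$
with polynomials $\alpha_l,\beta_l$, whose only minimizer is $(\max a_j+\min a_j)/2$.

Let $a^0=(1,1,-1,-1,-1)$ and $b\in\mathbb R^5$. For small $\varepsilon>0$, the minimizer at $a^0+\varepsilon b$ is $\varepsilon\mu(b)$, where
$$\mu(b)=\tfrac12\bigl(\max(b_1,b_2)+\min(b_3,b_4,b_5)\bigr).$$
Let $I$ be the set of $l$ with $\beta_l(a^0)=0\ne\alpha_l(a^0)$. It is nonempty, since otherwise $H_{a^0}$ would be affine near its only minimizer 0.

As $\varepsilon\downarrow0$, the quotient $\bigl(H_{a^0+\varepsilon b}(\varepsilon z)-H_{a^0}(0)\bigr)/\varepsilon$ tends to $\Psi_b(z)+\sigma z$ plus a term independent of $z$. Here $\sigma$ is a constant independent of $b$, and
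$$\Psi_b(z)=\sum_{l\in I}|\alpha_l(a^0)|\,|z-\ell_l(b)|$$
with linear forms $\ell_l$. Passing to the limit, we see that $\mu(b)$ minimizes $\Psi_b(z)+\sigma z$. Since $\Psi_{-b}(-z)=\Psi_b(z)$, the number $\nu(b)=-\mu(-b)$ minimizes $\Psi_b(z)-\sigma z$.

Compare the values of each of these two functions at $\mu(b)$ and $\nu(b)$, and add the inequalities. This gives $\sigma(\mu(b)-\nu(b))\le0$ for all $b$. But
$$2(\mu-\nu)=|b_1-b_2|-\bigl(\max(b_3,b_4,b_5)-\min(b_3,b_4,b_5)\bigr)$$
takes both signs. So $\sigma=0$, and the convex function $\Psi_b$ is constant between $\mu(b)$ and $\nu(b)$.

On the circle $b_1=b_2=b_3+b_4+b_5=0$, $\|b\|_2=1$, we have $\mu<\nu$. Fix $l\in I$. The function $\ell_l-(\mu+\nu)/2$ is continuous and odd, so it vanishes at some $b$ on this circle. Then $\Psi_b$ has a corner strictly between $\mu(b)$ and $\nu(b)$, a contradiction.

**(c)** Consider the program $v\to\min$, $v\pm f_j\ge0$. For generic data, any $n$ of the $f_j$ have independent linear parts, no $n+1$ of them have a common zero, and no $n+2$ of them have equal absolute values at a point. So an optimal vertex has $v>0$ and exactly $n+1$ active constraints. Their multipliers are all positive, since a zero multiplier would give a dependence among at most $n$ linear parts. Thus the solution and the optimal basis are unique.

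Let $B$ run over the bases that are optimal for some such data, and let $M\le(2m)^{n+1}$ be their number. The $n+1$ multipliers of $B$ and the slacks of the other constraints are $2m$ nonzero rational functions $\varphi_{B,1},\dots,\varphi_{B,2m}$ of the data. Generically, $B$ is optimal exactly when they are all positive. The indicator of this event is
$$\prod_{i=1}^{2m}\frac{1+\operatorname{sign}\varphi_{B,i}}2=2^{-2m}\sum_{I\subset\{1,\dots,2m\}}\operatorname{sign}\prod_{i\in I}\varphi_{B,i}. \tag{9}$$

Fix one coordinate of $x$, and let $\xi$ be its value at the solution. Let $\xi_B$ be the rational function that gives this coordinate for the basis $B$. Let $X$ be the set of distinct functions among the $\xi_B$; generically their values are distinct too. We will construct an $l^1$ objective in one variable $z$ whose only minimizer is $\xi$. If $|X|=1$, then $|z-\xi_B|$ will do, so assume $|X|>1$.

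Put
$$\Lambda=\sum_{\eta\in X}\operatorname{sign}(\xi-\eta),\qquad W=M(|X|-1),$$
where $\operatorname{sign}0=0$. Choose $B$, then $\eta\in X\setminus\{\xi_B\}$, and $I\subset\{1,\dots,2m\}$ uniformly at random, and form the nonzero rational function
$$\psi=(\xi_B-\eta)\prod_{i\in I}\varphi_{B,i}.$$
By (9), the expectation of $W\operatorname{sign}\psi$ is $\Lambda$.

Take independent samples $\psi_1,\dots,\psi_L$ and put $\lambda=(W/L)\sum_l\operatorname{sign}\psi_l$. For fixed generic data, Hoeffding's inequality bounds the probability of $|\lambda-\Lambda|\ge1$ by $2e^{-L/(2W^2)}$. This event depends on the data only through the signs of the $\varphi_{B,i}$ and of the differences of members of $X$. There are at most $D=2mM+M^2$ such signs. With $L=2W^2(D+1)$, a union bound over the at most $2^D$ sign patterns gives a single sample for which $|\lambda-\Lambda|<1$ for all generic data.

Fix this sample, put $U=1+\sum_{\eta\in X}\eta^2$, and consider
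$$\sum_{\eta\in X}|z-\eta|+\frac WL\sum_{l=1}^L\bigl|z-U(\psi_l+1/\psi_l)\bigr|. \tag{10}$$
The interval $(-U,U)$ contains $\xi$, and on it the second term of (10) equals $-\lambda z$ plus a constant. So the one-sided derivatives of (10) at $\xi$ are $\Lambda-\lambda-1<0$ and $\Lambda-\lambda+1>0$. Hence $\xi$ is the only minimizer.

Adding the objectives (10) for the $n$ coordinates gives the required reduction. It has $m^{O(n)}$ functions. ∎

**Remark.** The reductions of Vaserstein (2006b) use two devices that are not rational formulas: the largest entry of a matrix, and a constant chosen from the bit size of the data. Neither affects the exponents in our lower bounds.

Suppose that a reduction distinguishes $C$ cases, each described by finitely many rational inequalities and each with its own formulas. Put the functions for all cases into $\Phi$, and intersect each $H_J$ or $H_B$ with the coset defined by its case. The proofs then give the same bounds with $R-\log C$ in place of $R$. So $o(m)$ arbitrary sign tests change nothing asymptotically.

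Suppose instead that the formulas also depend rationally on a number $Z$, and that for each choice of generic data they work for all sufficiently large $Z$. Multiply $\delta$ by a nonzero coefficient of each denominator of the new problem, viewed as a polynomial in $Z$. Treat $1/Z$ as a last parameter $t_{r+1}$, always positive. The proof of Lemma 1 lets us take it as small as we please after the other parameters are fixed, so the bounds are unchanged.

**Remark.** The ordinary median is already hard. Let $m=r+1$ be odd, and consider only the objectives $\sum_{j=0}^r|x-a_j|$. Fix a generic $a_0$ and put $a_j=a_0-t_j$. Then $a_0$ is the solution exactly when $\sum s_j=0$. The argument of Lemma 2 with $h=1$ gives $\gamma\le2^{r/2}$ for this set. So the lower bounds hold with $2^{-r/2}\binom r{r/2}\ge2^{r/2}/m$ in place of $2^R$. In particular, a linear program for the median of $m$ numbers, with polynomially many constraints and coefficients rational in these numbers, has $\Omega(m/\log m)$ variables.

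**Remark.** Theorem 1 does not decide whether $2^{m-1}$ is the exact minimum for $k=0$ and fixed $n$. When $n$ is proportional to $m$, the exponents in our upper and lower bounds differ by the factor $1-n/m$.

## References

Adler, I. and von Stengel, B. (2026), Simplified equivalence of linear programming and zero-sum games, arXiv:2612.00930.

Andradas, C., Bröcker, L. and Ruiz, J. M. (1996), *Constructible Sets in Real Geometry*, Springer.

Bruck, J. and Smolensky, R. (1992), Polynomial threshold functions, $AC^0$ functions, and spectral norms, *SIAM J. Comput.* 21, 33–42.

Cohen, G. and Shinkar, I. (2016), The complexity of DNF of parities, *Proc. Innovations in Theoretical Computer Science*, 47–58.

Conforti, M., Di Summa, M. and Faenza, Y. (2020), Balas formulation for the union of polytopes is optimal, *Math. Program.* 180, 311–326. Numbering as in arXiv:1711.00891.

Grigoriev, D., Karpinski, M. and Smolensky, R. (1997), Randomization and the computational power of analytic and algebraic decision trees, *Comput. Complexity* 6, 376–388.

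Schrijver, A. (1986), *Theory of Linear and Integer Programming*, Wiley.

Vaserstein, L. N. (2006a), Reduction of linear programming to linear approximation, arXiv:math/0602339.

Vaserstein, L. N. (2006b), Matrix games, linear programming, and linear approximation, arXiv:cs/0609056.
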